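\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square,numbers]{natbib}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}

\title{The exact minimax risk of sparse and group-sparse regression in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the minimax L2 risk of group-sparse linear regression with a Gaussian design, up to a factor $1+o(1)$. The groups may have arbitrary sizes, and the sample size $n$ may be as small as a bounded risk allows. The risk is $\sigma^2M/(n-M)$, where the effective dimension $M$ solves an explicit variational problem. For $k$-sparse vectors of $\R^p$ with $k=o(p)$, this equals $\sigma^2\{(p/k)^{2k/n}-1\}$. For $s$ active groups of size $b$ among $G$, the term $s\log(G/s)$ of the usual bounds disappears entirely once $b\ge \frac{2}{1-\log 2}\log(G/s)$, and this threshold is sharp. At the threshold, the best weighted Group Lasso needs three times as many observations as a minimax estimator. The minimax risk can be approached without knowing the sparsity, and by forward selection when all groups have size at least $14\log G$.
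\end{abstract}

\section{Introduction}

We study the linear model
\begin{equation}\label{model}
y=X\beta^*+\epsilon ,
\end{equation}
where $X\in\R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The coordinates are split into $G$ known disjoint groups of arbitrary sizes $n_1,\dots,n_G$. We write $\beta_g$ and $X_g$ for the coefficients and columns of group $g$, and $\beta_J$ and $X_J$ for those of a set $J$ of groups. Let $J^*=\{g:\beta^*_g\neq0\}$, $s^*=|J^*|$ and $m^*=\sum_{g\in J^*}n_g$. The standard estimator in this setting is the Group Lasso \cite{yuan}, which adds a penalty $\sum_g w_g\|\beta_g\|_2$ to the least squares loss. With groups of size one it is the Lasso \cite{tibshirani}.

How much can any estimator gain from the group structure, and how much of that gain does the Group Lasso collect? The benchmark for both questions is the minimax risk
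\begin{equation}\label{minimax}
\Risk=\inf_{\hat\beta}\ \sup_{\beta^*\in\Theta(s,m)}\E\|\hat\beta-\beta^*\|_2^2,
\qquad \Theta(s,m)=\{\beta^*:\ s^*\le s,\ m^*\le m\}.
\end{equation}
The expectation is over $X$ and $\epsilon$. The nonzero coefficients may be arbitrarily large or small.

\paragraph{Existing work on minimax performance}
Huang and Zhang \cite{huang} bounded the squared error of the Group Lasso by a multiple of $\sigma^2(s^*\log G+m^*)/n$, and pointed out its sensitivity to uneven group sizes. Lounici et al.\ \cite{lounici} proved related upper bounds and a minimax lower bound for the multitask problem. Dedieu \cite{dedieu} obtained the order $\sigma^2\{s^*\log(G/s^*)+\gamma m^*\}/n$, where $\gamma m^*$ bounds the total size of the $s^*$ largest groups, and compared it with the order $\sigma^2k\log(p/k)/n$ of the Lasso on $k$-sparse vectors \cite{bellec}. These bounds hold up to constants. They rest on restricted eigenvalue conditions, which require $n$ to be a large multiple of the complexity of the model.

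Exact results are known in narrower regimes. For $k$-sparse vectors, the minimax risk is asymptotic to $2\sigma^2k\log(p/k)/n$ when $k/p\to0$ and $(k\log p)/n\to0$ \cite{su,guo}. There is an analogue for small, mutually orthogonal groups \cite{brzyski}. When $n$ is comparable to $k\log(p/k)$, Verzelen \cite{verzelen} showed that the risk grows exponentially in $k\log(p/k)/n$, with an undetermined constant in the exponent. Reeves, Xu and Zadik \cite{reeves} located the sharp recovery threshold for binary signals of known amplitude. For particular algorithms, Oymak, Thrampoulidis and Hassibi \cite{oymak} computed the small-noise error of convex estimators. Donoho, Johnstone and Montanari \cite{djm} showed that message passing with James--Stein shrinkage improves on the Group Lasso for long blocks, in a regime of proportional sparsity. To our knowledge, \eqref{minimax} has not been determined when $n$ is comparable to the complexity of the model, even for groups of size one.

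\paragraph{What this paper is about:}
We determine \eqref{minimax} to first order. Theorem \ref{main} states that $\Risk\sim\sigma^2M/(n-M)$, which is the risk of least squares with $M$ parameters. The number $M$ describes a least favorable signal with two parts. Some groups are very strong, and each costs its dimension. The others are as strong as possible subject to no subset of them being detectable. Corollary \ref{cor} gives closed forms, among them the exact exponent in Verzelen's phenomenon. Theorems \ref{adaptive} and \ref{forward} give estimators, and Proposition \ref{grouplasso} measures what the Group Lasso loses.

Several tools come from information theory. Splitting a likelihood according to the overlap with the true support is the multiple-access argument used in \cite{jin,scarlett,reeves}. Our prior borrows the sections of sparse superposition codes \cite{joseph}, and for groups of size one our lower bound is a version of the ``nothing'' phase of \cite{reeves}. The main new step is a matching upper bound for unknown and unbounded amplitudes. It shows that the groups missed by a marginal likelihood fit satisfy, up to a negligible slack, the constraint which defines $M$.

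\section{Statistical analysis}

All quantities, including the partition and $\sigma$, may vary along a sequence of problems. Limits refer to this sequence.

\subsection{Asymptotic regime}

For a set $J$ of groups let $m(J)=\sum_{g\in J}n_g$. Let $G_b$ be the number of groups of size $b$, and $s_b(J)$ the number of them which lie in $J$. We call $(s_b(J))_b$ the \emph{profile} of $J$, and write $J'\simeq J$ when two sets have the same profile. Given $J$, the cost of locating a group $g$ of size $b$ is
$$h_g=\log\big(G_b/s_b(J)\big)\in[0,\infty],\qquad\text{and we put}\quad h(E)=\sum_{g\in E}h_g .$$
These costs depend on $J$ only through its profile. Let
$$\mathcal F=\{J:\ |J|\le s,\ m(J)\le m\},\qquad N=\max_{J\in\mathcal F}\{m(J)+h(J)\}.$$

\begin{asu}\label{asu}
We have $s\ge1$ and $s/N\to0$. For a fixed $c_0\in(0,1)$, we have $m\le(1-c_0)n$ and $N\le n/c_0$.
\end{asu}

For groups of a common size $b$, with $m=sb$ and $s\le G/e$, we have $N=sb+s\log(G/s)$. The condition $s/N\to0$ then says that $b+\log(G/s)\to\infty$. The conditions on $n$ only exclude problems whose risk diverges, as we explain in the discussion below.

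\subsection{Effective dimension}

Define the convex functions
$$\phi_g(x)=x-n_g\log(1+x/n_g)\quad(x\ge0),\qquad \psi(u)=u-1-\log u\quad(u>0).$$
The first is the exponent in the Chernoff bound $\P(\chi^2_{n_g}\ge n_g+x)\le e^{-\phi_g(x)/2}$. Let $\mu_g\ge0$ solve $\phi_g(\mu_g)=2h_g$.

Fix $J\in\mathcal F$. A pair $(D,\alpha)$, with $D\subset J$ and $\alpha\in[0,\infty)^{J\setminus D}$, is \emph{admissible} if
\begin{equation}\label{admissible}
\sum_{g\in J\setminus D}\big(\phi_g(u\alpha_g)-2h_g\big)_+\ \le\ \big(n-m(D)\big)\,\psi(u)\qquad\text{for all }u\ge1 .
\end{equation}
The \emph{effective dimensions} of $J$ and of $\Theta(s,m)$ are
\begin{equation}\label{defM}
M(J)=\max\Big\{m(D)+\sum_{g\in J\setminus D}\alpha_g:\ (D,\alpha)\text{ admissible}\Big\},\qquad M=\max_{J\in\mathcal F}M(J).
\end{equation}
Here $D$ is the set of very strong groups, and $\alpha_g$ is the signal-to-noise ratio of a hidden group. At $u=1$, condition \eqref{admissible} reads $\alpha_g\le\mu_g$, so that no hidden group stands out on its own. The values $u>1$ account for the drop in residual variance when many groups are fitted together. For each $D$ the constraint is convex in $\alpha$, so $\alpha_g$ may be taken to depend only on $n_g$.

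\subsection{Exact bounds for L2 estimation}

\begin{theorem}\label{main}
Under Assumption \ref{asu}, $M/(n-M)$ is of order $N/n$, and
$$\Risk=(1+o(1))\ \sigma^2\,\frac{M}{n-M}.$$
\end{theorem}

Appendix \ref{app-main} proves the lower bound. The upper bound follows from the next result, proved in Appendix \ref{app-adaptive}.

\begin{theorem}\label{adaptive}
For each $\eta\in(0,1/2)$ there is an estimator $\hat\beta_\eta$ which uses only the data, the partition, $\sigma$ and $\eta$, and has the following property. Under Assumption \ref{asu}, if $\eta\le\eta_0$, then uniformly over $\beta^*\in\Theta(s,m)$,
$$\E\|\hat\beta_\eta-\beta^*\|_2^2\ \le\ \sigma^2\frac{M(J^*)}{n-M(J^*)}+(C\eta+o(1))\,\sigma^2\frac Nn .$$
The constants $\eta_0,C>0$ depend only on $c_0$.
\end{theorem}

The variational problem has a closed form in three regimes, as shown in Appendix \ref{app-cor}.

\begin{cor}\label{cor}
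Let Assumption \ref{asu} hold. In (b) and (c), suppose that all groups have size $b$, that $m=sb$ and that $s\le G/e$.
\begin{itemize}
\item[(a)] If $n/N\to\infty$, then $\Risk\sim\dfrac{\sigma^2}{n}\max\limits_{J\in\mathcal F}\sum\limits_{g\in J}\max(n_g,\mu_g)$.
\item[(b)] If $b=o(\log(G/s))$, then $\Risk\sim\sigma^2\{(G/s)^{2s/n}-1\}$. In particular, for $k$-sparse vectors with $k/p\to0$ and $k\log(p/k)=O(n)$,
$$\Risk\sim\sigma^2\left\{\exp\Big(\frac{2k\log(p/k)}{n}\Big)-1\right\}.$$
\item[(c)] Let $b_c=\frac{2}{1-\log2}\log(G/s)\approx6.52\log(G/s)$. If $b\ge b_c$, then $\Risk\sim\sigma^2m/(n-m)$. If $s\to\infty$ and $\limsup b/b_c<1$, then $\liminf \Risk\,(n-m)/(\sigma^2m)>1$.
\end{itemize}
\end{cor}

The estimator of Theorem \ref{adaptive} searches over subsets of groups. For large groups, a form of block orthogonal matching pursuit \cite{eldar} is enough. Start from $D=\emptyset$, and let $r$ denote the residual of least squares on $X_D$. While some $g\notin D$ satisfies $\|X_g^Tr\|_2^2>2n_g\|r\|_2^2$, add the first such group to $D$. Let $\hat\beta_F$ be the final least squares fit. This procedure runs in polynomial time and uses neither $\sigma$ nor the sparsity.

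\begin{theorem}\label{forward}
Suppose that Assumption \ref{asu} holds, that $G\to\infty$ and that $n_g\ge14\log G$ for all $g$. Then $M(J)=m(J)$ for all $J\in\mathcal F$. With probability tending to one, uniformly over $\beta^*\in\Theta(s,m)$,
$$\|\hat\beta_F-\beta^*\|_2^2\le\sigma^2\frac{m^*}{n-m^*}+o\Big(\sigma^2\frac Nn\Big).$$
\end{theorem}

The proof is in Appendix \ref{app-forward}.

\paragraph{Discussion:}
The two terms of the familiar rate $s\log(G/s)+m$ do not add at first order. With many observations, each group costs the larger of its dimension $n_g$ and its detection level $\mu_g$. Above the critical size $b_c$, the risk is that of least squares on a known support, at every sample size. For small groups, the usual rate is the first term in the expansion of an exponential. The factor $\gamma$ of \cite{dedieu} plays no role, since $M(J)$ involves only the group sizes which occur in $J$.

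When $s/N\to0$, Theorem \ref{main} covers every sequence along which $\Risk/\sigma^2$ is bounded. To see this, take $m=\max_{\mathcal F}m(J)$ without loss of generality. If the conditions on $n$ fail for some $c_0$, increase $n$ until they hold, which can only decrease $\Risk$. Theorem \ref{main} and Lemma \ref{dim}(i) then give $\Risk/\sigma^2\ge 1/c_0-1-o(1)$.

Our proofs use the Gaussian design and noise. We do not treat bounded groups with $s$ proportional to $G$, and we make no claim of polynomial-time optimality outside Theorem \ref{forward}.

\paragraph{Comparison with Lasso and Group Lasso:}
For weights $w\in[0,\infty)^G$, put
$$\delta(w,J)=\sum_{g\in J}(n_g+w_g^2)+\sum_{g\notin J}\E(\chi_{n_g}-w_g)_+^2 .$$
This is the mean squared distance from a standard Gaussian vector to the subdifferential of the penalty at a signal with active groups $J$. Consider the minimizer of $\|y-X\beta\|_2+\sum_gw_g\|\beta_g\|_2$, with the overall scale of $w$ chosen to minimize $\delta$. By \cite{oymak}, if $\delta/n$ stays in a compact subset of $(0,1)$, its squared error in the small-noise limit concentrates around $\sigma^2\delta/(n-\delta)$. Thus $\delta$ can be compared directly with $M$. Appendix \ref{app-gl} proves the following.

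\begin{prop}\label{grouplasso}
If $\min_{g\in J}h_g\to\infty$, then
$$\inf_w\max_{J'\simeq J}\delta(w,J')\sim\sum_{g\in J}(2n_g+\mu_g).$$
The weights $w_g^2=n_g+\mu_g$ are asymptotically optimal, with $w_g\to\infty$ for the sizes absent from $J$.
\end{prop}

The Group Lasso therefore pays $2n_g+\mu_g$ for a group which costs a minimax estimator at most $\max(n_g,\mu_g)$. For equal errors, it needs twice as many observations when the groups are very large, and three times as many at the critical size. For the Lasso, the proposition gives $\delta\sim2k\log(p/k)$. As $n$ decreases to this value the error of the Lasso diverges, while the minimax risk tends to $(e-1)\sigma^2$. Finally, if $n_g\gg h_g$, the Group Lasso has $\delta\sim2m^*$. On a signal with $k$ nonzero coefficients, the first-order boundary between the two methods is then $m^*/k=\log(p/k)$.

\appendix

\section{Proof of Theorem \ref{main}}\label{app-main}

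In all proofs we take $\sigma=1$, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C$ and those in $O(\cdot)$ depend only on $c_0$. The terms $o(\cdot)$ are uniform over the sets and signals involved. Put $\bar s=\max(s,\sqrt N)$, so that $\bar s\to\infty$ and $\bar s=o(N)$. We say that an event has \emph{overwhelming probability} if its probability is at least $1-Ce^{-3\bar s}$. Any $O(4^s)$ such events hold together with probability tending to one.

\subsection{Properties of the effective dimension}

From $\phi_g(x)\ge x^2/\{2(n_g+x)\}$ we get
\begin{equation}\label{inverse}
x\le2\phi_g(x)+\sqrt{2n_g\phi_g(x)} .
\end{equation}

\begin{lemma}\label{dim}
Let $J\in\mathcal F$, $D\subset J$ and $W=J\setminus D$.
\begin{itemize}
\item[(i)] We have $n-M(J)\ge cn$ and
$$\max\big\{m(J),\ n(1-e^{-2h(J)/n})\big\}\le M(J)\le\sum_{g\in J}\max(n_g,\mu_g)=O(N).$$
\item[(ii)] If $\tau\in(0,1)$ and $\sum_W\mu_g\le(n-m)\psi(1/\tau)$, then $(D,(\tau\mu_g)_{g\in W})$ is admissible.
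\item[(iii)] If $(D,\alpha)$ satisfies \eqref{admissible} with a term $\delta=o(N)$ added to the right side, then $m(D)+\sum_W\alpha_g\le M(J)+o(N)$.
\end{itemize}
\end{lemma}

In particular, (i) shows that $M/(n-M)$ is of order $N/n$.

\begin{proof}
(i) The upper bound follows from $u=1$ in \eqref{admissible}, and \eqref{inverse} gives $\mu_g\le5h_g+n_g$. The choice $D=J$ gives $M(J)\ge m(J)$. If $h(J)>0$, take $D=\emptyset$, $t=ne^{-2h(J)/n}$ and $\alpha_g=(n-t)h_g/h(J)$. As $\phi_g(x)\le x$, the left side of \eqref{admissible} is at most
$$\big(u(n-t)-2h(J)\big)_+=\big(n\psi(u)-n\psi(ut/n)\big)_+\le n\psi(u).$$
Hence $M(J)\ge n-t$.

Now let $(D,\alpha)$ be any admissible pair and $t=n-m(D)-\sum_W\alpha_g$. For $u\ge1$ we have $\phi_g(u\alpha_g)\ge(u-1)\alpha_g-n_g\log u$. So \eqref{admissible} gives
$$t(u-1)\ge(n-m(J))\log u-2h(J)\ge c_0n\log u-2n/c_0 .$$
Taking $\log u=3/c_0^2$ shows that $t\ge cn$.

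(ii) The left side of \eqref{admissible} vanishes for $u\le1/\tau$. For larger $u$ it is at most $u\tau\sum_W\mu_g$. Moreover $\psi(u)\ge u\tau\psi(1/\tau)$, because $\psi(u)/u$ increases on $[1,\infty)$.

(iii) Fix $\tau\in(0,1)$ and let $W_0=\{g\in W:\phi_g(\tau\alpha_g)>2h_g\}$. By convexity, $2h_g<\tau\phi_g(\alpha_g)$ on $W_0$. The hypothesis at $u=1$ thus gives $(1-\tau)\sum_{W_0}\phi_g(\alpha_g)\le\delta$. By \eqref{inverse} and the Cauchy--Schwarz inequality, $\sum_{W_0}\alpha_g=o(N)$.

Put $\alpha_g'=0$ on $W_0$ and $\alpha'_g=\tau^2\alpha_g$ elsewhere. For $\alpha'$, the left side of \eqref{admissible} vanishes when $u\le1/\tau$. When $u>1/\tau$ it is at most $(n-m(D))\psi(\tau u)+\delta$, and $\psi(\tau u)\le\psi(u)-\psi(1/\tau)$. As $\delta=o(n)$, the pair $(D,\alpha')$ is eventually admissible. Hence $m(D)+\sum_W\alpha_g\le\tau^{-2}M(J)+o(N)$. Let $\tau\to1$.
\end{proof}

\subsection{A likelihood estimate}

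The next lemma drives both the lower and the upper bound. Consider a standard Gaussian design with $\nu\in[cn,n]$ rows. Let $U$ be a set of at most $s$ groups with $m(U)\le N$, and let $a_g>0$ satisfy $A:=\sum_Ua_g=O(N/n)$. Let $y=X_U\theta+\epsilon$, where the $\theta_g$ are independent of each other and of $(X,\epsilon)$, and are uniform on the spheres $\|\theta_g\|^2=a_g$. For $T\subset U$ define
$$\rho_T=1+\sum_{g\in U\setminus T}a_g,\qquad \Sigma_T=\rho_TI+\sum_{g\in T}\frac{a_g}{n_g}X_gX_g^T,$$
$$L(T,x)=\sum_{g\in T}n_g\log\Big(1+\frac{a_gx}{n_g}\Big)+\rho_Tx-\nu-\nu\log\frac x\nu,\qquad L(T)=\min_{x>0}L(T,x).$$
For $E\subset U\setminus T$ we have
\begin{equation}\label{increment}
L(T\cup E,x)=L(T,x)-\sum_{g\in E}\phi_g(a_gx).
\end{equation}
Let $q_T$ and $f$ be the densities of $\mathcal N(0,\Sigma_T)$ and $\mathcal N(0,I)$.

\begin{lemma}\label{lik}
Fix $T\subset U$. Let $Z$ be a nonnegative function on $\R^\nu$ with $\int Z\le1$, which may depend on the columns of $X$ outside $U\setminus T$. With overwhelming probability,
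$$\text{(a)}\quad 2\log\frac{f(\epsilon)}{q_T(y)}=L(T)+o(N),\qquad\qquad\text{(b)}\quad Z(y)\le e^{o(N)}q_T(y).$$
\end{lemma}

\begin{proof}
Write $\rho=\rho_T$, $\Sigma=\Sigma_T$ and $d=m(T)$. Let $\xi_1,\dots,\xi_d$ be the columns of $X_T$. Put $v_i=a_g/n_g$ when column $i$ lies in group $g$, and $V=\mathrm{diag}(v_i)$, so that $\tr V\le A$. The left side of (a) equals $\log\det\Sigma+y^T\Sigma^{-1}y-\|\epsilon\|^2$.

\smallskip\noindent\textbf{The determinant.}
The approximation by $L(T)$ is classical \cite{tulino}. We prove it here because the numbers $nv_i$ may be unbounded. For $\lambda\in(0,1]$ let $Q=(\rho I+\lambda\sum_iv_i\xi_i\xi_i^T)^{-1}$, and let $Q_i$ be the same matrix with term $i$ removed. Put $\omega_i=\xi_i^TQ_i\xi_i$ and $\bar x=\E\tr Q$. The Sherman--Morrison formula gives
$$\nu-\rho\tr Q=\sum_i\frac{\lambda v_i\omega_i}{1+\lambda v_i\omega_i},\qquad 0\le\tr Q_i-\tr Q\le1 .$$
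By the Efron--Stein inequality, $\mathrm{Var}(\tr Q)\le d$. Given $Q_i$, the variable $\omega_i$ has mean $\tr Q_i$ and variance at most $2\nu$. Hence $\E|\omega_i-\bar x|=O(\sqrt n)$, and
$$\rho\bar x+\sum_i\frac{\lambda v_i\bar x}{1+\lambda v_i\bar x}=\nu+O(\lambda A\sqrt n).$$
Let $L_\lambda$ be $L(T)$ with $a_g$ replaced by $\lambda a_g$ for $g\in T$. Its minimizer $x_\lambda$ solves the same equation without the error term. The left side has slope at least $\rho$, so $\rho|\bar x-x_\lambda|=O(\lambda A\sqrt n)$.

The derivatives in $\lambda$ of $\E\log\det Q^{-1}$ and of $L_\lambda$ are $(\nu-\rho\bar x)/\lambda$ and $(\nu-\rho x_\lambda)/\lambda$. Both functions equal $\nu\log\rho$ at $\lambda=0$. Integration gives $\E\log\det\Sigma=L(T)+O(\sqrt N)$. The gradient of $\log\det\Sigma$ in $X_T$ is $2\Sigma^{-1}X_TV$. Its Frobenius norm is at most $\sqrt A$, because $\|\Sigma^{-1}X_TV^{1/2}\|\le1/2$. By Gaussian concentration, $\log\det\Sigma=L(T)+o(N)$ with overwhelming probability.

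\smallskip\noindent\textbf{The quadratic form.}
Write $\theta_T=V^{1/2}\zeta$, where $\zeta_g=\sqrt{n_g}\,z_g/\|z_g\|$ and $z$ is standard Gaussian. The distance $\|\zeta-z\|$ is a 1-Lipschitz function of $z$ with second moment at most $2s$. It is therefore $O(\sqrt{\bar s})$ with overwhelming probability. Decompose
$$\Sigma^{-1/2}y=\bar y+e,\qquad e=\Sigma^{-1/2}X_TV^{1/2}(\zeta-z).$$
Given $X_T$, the vectors $\bar y$ and $\epsilon$ are jointly Gaussian, each is standard, and their cross-covariance is $\Sigma^{-1/2}$. The vector $e$ lies in the range of $X_T$, and $\|e\|\le\|\zeta-z\|$. The projection of $\bar y$ on that range has norm $O(\sqrt N)$ with overwhelming probability. Thus $y^T\Sigma^{-1}y=\|\bar y\|^2+O(\sqrt{N\bar s})$.

Given $X_T$, the vectors $\bar y-\epsilon$ and $\bar y+\epsilon$ are independent. So $\|\bar y\|^2-\|\epsilon\|^2$ has the law of $2\sum_ic_iz_i'z_i''$, where the $z'_i,z''_i$ are independent standard normals and the $c_i^2$ are the eigenvalues of $I-\Sigma^{-1}$. We have $c_i^2\le1$ and $\sum_ic_i^2\le d+\nu A=O(N)$. By Bernstein's inequality, the sum is $O(\sqrt{N\bar s})=o(N)$ with overwhelming probability. This proves (a).

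\smallskip\noindent\textbf{Proof of (b).}
Let $f_\rho$ be the density of $\mathcal N(0,\rho I)$. Given the columns outside $U\setminus T$, the density of $y$ is $p_T(y)=\E_\theta f_\rho(y-X_T\theta_T)$. By Markov's inequality, $Z(y)\le e^{3\bar s}p_T(y)$ with overwhelming probability. It remains to compare $p_T$ with $q_T$.

Let $\kappa=\sqrt{s/N}$ and $\theta_g'=r_g\theta_g$, with $r_g$ independent and uniform on $[1-\kappa,1+\kappa]$. Jensen's inequality gives, for all $y$ and $\theta$,
$$\E_r f_\rho(y-X_T\theta'_T)\ge f_\rho(y-X_T\theta_T)\,e^{-\kappa^2A\|X_T\|^2/2}.$$
On $[1-\kappa,1+\kappa]$, the density of $\chi_b/\sqrt b$ is at least $ce^{-Cb\kappa^2}$. So the law of $\theta'_T$ has density at most $(C/\kappa)^se^{Cd\kappa^2}$ with respect to $\mathcal N(0,V)$. With overwhelming probability $\|X_T\|^2=O(n)$, and then $p_T\le(C/\kappa)^se^{CN\kappa^2}q_T=e^{o(N)}q_T$ everywhere.
\end{proof}

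\subsection{The lower bound}

Take $J$ and $(D,\alpha)$ which attain $M$, and put
$$d=m(D),\quad\nu=n-d,\quad t=n-M,\quad W=\{g\in J\setminus D:\alpha_g>0\},\quad a_g=\alpha_g/t .$$
Then $A=\sum_Wa_g$ satisfies $1+A=\nu/t$, and $A=O(N/n)$ by Lemma \ref{dim}. Identity \eqref{increment} gives, for $T\subset W$,
$$L(T,ut)=\nu\log(1+A)+\nu\psi(u)-\sum_{g\in T}\phi_g(u\alpha_g).$$
Condition \eqref{admissible} also holds for $u<1$, where its left side is zero. Therefore
\begin{equation}\label{nothing}
2h(T)+L(T)\ge\nu\log(1+A)\qquad\text{for all }T\subset W .
\end{equation}

\noindent\textbf{The hidden groups.}
Assign to the groups $g\in J$ disjoint sections $S_g\ni g$, each made of $\lfloor e^{h_g}\rfloor$ groups of size $n_g$. For each $g\in W$, independently, choose a uniform group in $S_g$ and fill it with a uniform vector of squared norm $a_g$. Call the resulting vector $\theta$. For $\tau\in(0,1]$, let $I_j(\tau)$ be the mutual information between $\theta$ and $\sqrt\tau X\theta+\epsilon$, given $X$, when there are $j$ rows. Gaussian laws maximize entropy for a given variance, so $2I_j(\tau)\le j\log(1+\tau A)$.

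We show that this bound is nearly attained at $j=\nu$ and $\tau=1$. Condition on the chosen groups and identify them with $W$. The marginal density of $y$ given $X$ is a sum $\sum_{T\subset W}Z_T$, where $Z_T$ collects the choices of groups which agree with the true one exactly on $T$. The function $Z_T$ does not involve $X_{W\setminus T}$, and its integral is at most $2^se^{-h(T)}$. By Lemma \ref{lik} and \eqref{nothing}, with probability tending to one,
$$2\log\frac{f(\epsilon)}{\sum_TZ_T(y)}\ \ge\ \min_T\{2h(T)+L(T)\}-o(N)\ \ge\ \nu\log(1+A)-o(N).$$
The logarithm on the left has expectation $I_\nu(1)$. Its negative part has expectation at most 1, as for any log-likelihood ratio. Since $\nu\log(1+A)=O(N)$, we obtain
$$2I_{\nu+1}(1)\ge2I_\nu(1)\ge\nu\log(1+A)-o(N).$$

By \cite{gsv}, the function $I_{\nu+1}$ is concave, and $2I'_{\nu+1}(\tau)$ is the minimum mean squared error for $X\theta$. Hence, for fixed $\tau<1$,
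$$2I'_{\nu+1}(\tau)\ge\frac{2I_{\nu+1}(1)-2I_{\nu+1}(\tau)}{1-\tau}\ge\frac{\nu A}{1+A}-o(N).$$
Let $R$ be the Bayes risk for the signal $\sqrt\tau\theta$ from $\nu$ rows. The $\nu$ rows other than row $i$ predict $\sqrt\tau(X\theta)_i$ with mean squared error $R$. The best linear correction based on $y_i$ reduces this error to $R/(1+R)$. So $2\tau I'_{\nu+1}(\tau)\le(\nu+1)R/(1+R)$. As $R\le A=O(N/n)=O(1)$, we conclude that
\begin{equation}\label{hidden}
R\ge A-\big(C(1-\tau)+o(1)\big)N/n .
\end{equation}

\noindent\textbf{The strong groups.}
Return to $n$ rows. Let $\beta^*$ equal $\sqrt\tau\theta$ outside $D$, and let $\beta^*_D\sim\mathcal N(0,KI)$ independently. This prior is supported on $\Theta(s,m)$. Let $(X',y')$ be the data projected on the orthogonal complement of the range of $X_D$. They follow the model with $\nu$ rows studied above. The rest of $y$ is equivalent to
$$z=X_D^+y=\beta^*_D+e,\qquad e=X_D^+(\sqrt\tau X\theta+\epsilon),$$
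where $X_D^+$ is the pseudoinverse. Estimating $\beta^*$ is thus the same as estimating $(e,\sqrt\tau\theta)$, whose law does not depend on $K$ and is square integrable.

Let $K\to\infty$ with everything else fixed. The total variation distance between the law of $(z,e,\theta,X,y')$ and the law in which $z$ is an independent $\mathcal N(0,KI)$ vector tends to zero. By truncating the estimand, we see that the Bayes risk tends to the minimum mean squared error for $(e,\sqrt\tau\theta)$ given $(X,y')$. Given $X_D$, the projections of $\epsilon$ and of the other columns on the range of $X_D$ are independent of $(\theta,X',y')$. The limit is therefore
$$R+(1+R)\,\E\tr(X_D^TX_D)^{-1}=R+(1+R)\frac{d}{n-d-1}\ \ge\ (1+R)\frac n\nu-1 .$$
Now $(1+A)n/\nu-1=M/(n-M)$. Using \eqref{hidden} and letting $\tau\to1$ gives $\Risk\ge M/(n-M)-o(N/n)$. The matching upper bound is Theorem \ref{adaptive} with $\eta\to0$. \hfill$\square$

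\section{Proof of Theorem \ref{adaptive}}\label{app-adaptive}

\subsection{The estimator}

Set aside $n_0=\lceil\eta n\rceil$ observations $(X^{\rm val},y^{\rm val})$. Let $(X,y)$ now denote the other $n'=n-n_0$. Run the following steps for every profile of total size less than $n'$. Below, $J$ is any set with that profile.
\begin{enumerate}
\item Let $\tilde J$ minimize the residual sum of squares among the sets $J'\simeq J$.
\item For each $D_1\subset\tilde J$, let $(X',y')$ be the data projected on the orthogonal complement of the range of $X_{D_1}$. For a set $E$ of groups and nonnegative integers $\ell=(\ell_0,(\ell_g)_{g\in E})$, let $q_{E,\ell}$ be the centered Gaussian density with covariance
$$\Big(1+\frac{\ell_0}n\Big)I+\sum_{g\in E}\frac{\ell_g}{n\,n_g}X_g'X_g'^T .$$
For each $B\in\{1,\dots,n^2\}$, let $(\hat E,\hat\ell)$ maximize $e^{-h(E)}q_{E,\ell}(y')$ subject to $E\cap D_1=\emptyset$, $|E|\le|J|$ and $\ell_0+\sum_E\ell_g\le B$.
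\item For each $D_1$, each $B$ and each $T\subset\hat E$, form a candidate: the least squares fit on $D_1\cup T$, of minimum norm if it is not unique. Give it the weight $\Delta=2|J|+2\log(B+1)+5\sqrt{m(J)}$.
\end{enumerate}
Step 2 is a marginal likelihood fit as in sparse Bayesian learning \cite{tipping}, with an entropy penalty. The profiles of total size $j$ are partitions of $j$, so there are at most $e^{\pi\sqrt{2j/3}}$ of them. It follows that the candidates $\beta_i$ satisfy $\sum_ie^{-\Delta_i}\le1$. The estimator $\hat\beta_\eta$ is the candidate $\beta_{\hat\imath}$ which minimizes
$$\log\|y^{\rm val}-X^{\rm val}\beta_i\|^2+\frac{10\Delta_i}{\eta n_0}.$$
We take $\eta_0$ small enough that $n'-m$ and $n'-M$ are at least $cn$.

\subsection{Two lemmas}

\begin{lemma}\label{select}
Let $r_i=\log(1+\|\beta_i-\beta^*\|^2)$. There is a random variable $\mathcal E\ge0$ with $\P(\mathcal E>x)\le2e^{-x}$ such that, for all $j$,
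$$(1-\eta)r_{\hat\imath}\le(1+\eta)r_j+\frac{20(\Delta_j+\mathcal E)}{\eta n_0}.$$
\end{lemma}

\begin{proof}
Condition on the candidates, and let $\epsilon$ denote the validation noise. The residual of candidate $i$ is $e^{r_i/2}\zeta$, where $\zeta$ is standard Gaussian and has coordinatewise correlation $e^{-r_i/2}$ with $\epsilon$. Put $\kappa=1-e^{-r_i}\le\min(1,r_i)$. If $\kappa=0$ then $\zeta=\epsilon$, so suppose $\kappa>0$. For $\lambda=e^{-z}<1$ and $v=(1-\lambda)/(4\lambda\kappa)$,
$$\E e^{v(\lambda\|\epsilon\|^2-\|\zeta\|^2)}=\big(1+2v(1-\lambda)-4v^2\lambda\kappa\big)^{-n_0/2}=\Big(1+\frac{\sinh^2(z/2)}\kappa\Big)^{-n_0/2}.$$
Take $z=\eta r_i+x$ with $x\ge0$. The last bracket is at least $\max\{1+\eta x,\cosh^2(x/2)\}\ge e^{\eta x/5}$. By Markov's inequality and the symmetry between $\zeta$ and $\epsilon$,
$$\P\Big(\big|\log(\|\zeta\|^2/\|\epsilon\|^2)\big|>\eta r_i+x\Big)\le2e^{-\eta n_0x/10}.$$
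A union bound gives a variable $\mathcal E$ with the stated tail such that, for all $i$,
$$\Big|\log\frac{\|y^{\rm val}-X^{\rm val}\beta_i\|^2}{\|\epsilon\|^2}-r_i\Big|\le\eta r_i+\frac{10(\Delta_i+\mathcal E)}{\eta n_0}.$$
The claim follows from the definition of $\hat\imath$.
\end{proof}

From now on, $J=J^*$. For $D\subset J$, let $\hat\beta^D$ be the least squares fit on $D$, and put
$$\rho(D)=1+\|\beta^*_{J\setminus D}\|^2,\qquad t(D)=\frac{n'-m(D)}{\rho(D)} .$$
Let $D_1=\tilde J\cap J$, where $\tilde J$ is computed for the profile of $J$.

\begin{lemma}\label{ls}
With probability tending to one, for all $D\subset J$,
\begin{equation}\label{lsloss}
1+\|\hat\beta^D-\beta^*\|^2=\frac{n'}{t(D)}\big(1+o(N/n)\big).
\end{equation}
Moreover, for all $x\ge0$, each of $\log\rho(D_1)$ and $\log(1+\|\hat\beta^{D_1}-\beta^*\|^2)$ exceeds $C(N+x)/n$ with probability at most $2e^{-x}$.
\end{lemma}

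\begin{proof}
For fixed $D$, the omitted groups and the noise add up to a $\mathcal N(0,\rho(D)I)$ vector independent of $X_D$. Hence $1+\|\hat\beta^D-\beta^*\|^2=\rho(D)(1+F_D)$. Here $F_D$ is a ratio $\chi^2_d/\chi^2_{n'-d+1}$ of independent variables, with $d=m(D)$. With overwhelming probability $F_D=d/(n'-d)+o(N/n)$, which gives \eqref{lsloss}. Chernoff's bound also gives $\P(F_D\ge v)\le2^{d/2}(1+v/2)^{-(n'-d)/2}$.

Fix $J'\simeq J$. Let $P$ project on the orthogonal complement of the range of $X_{J'}$, and let $a=\|\beta^*_{J\setminus J'}\|^2$. Then $Py=P(\sqrt a\,\xi+\epsilon)$, where $\xi$ is standard Gaussian and independent of $(X_{J'},\epsilon)$. If $\tilde J=J'$, then $\|Py\|^2\le\|\epsilon\|^2$. So
$$\P(\tilde J=J')\le\E e^{(\|\epsilon\|^2-\|Py\|^2)/4}=2^{m(J)/2}(1+a/4)^{-(n'-m(J))/2}.$$
There are at most $e^{h(J)+|J|}$ sets $J'$. Thus each of $\rho(D_1)$ and $\max_D(1+F_D)$ exceeds $1+v$ with probability at most $e^{2N}(1+v)^{-cn}$. This proves the second claim.
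\end{proof}

\subsection{One candidate attains the bound}

Rotating the coordinates within each group, in both $X$ and $\beta^*$, changes neither the law of $X$, nor the selected sets, nor the losses. So we may assume that the $\beta_g^*$, $g\in J$, are independent and uniform on spheres, with fixed squared norms $a_g$. By Lemma \ref{ls}, there is a constant $K$ such that $\rho(D_1)\le1+KN/n$ with probability tending to one. Take $B=\lceil KN\rceil+s+1$, which is eventually at most $n^2$.

\smallskip\noindent\textbf{The selected groups nearly minimize $2h+L$.}
First regard $D_1\subset J$ as a fixed set with $\rho(D_1)\le1+KN/n$. The projected data then follow the model of Lemma \ref{lik}, with $U=J\setminus D_1$ and $\nu=n'-m(D_1)$. For $T\subset U$, let $Z_T$ be the sum of $e^{-h(E)}q_{E,\ell}$ over the pairs $(E,\ell)$ allowed in Step 2 which satisfy $E\cap U=T$. It does not involve $X'_{U\setminus T}$. Since $\sum_{g=1}^Ge^{-h_g}=|J|$,
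$$\int Z_T\le e^{-h(T)}\binom{B+s+1}{s+1}\prod_{g=1}^G(1+e^{-h_g})\le e^{-h(T)+o(N)} .$$
Lemma \ref{lik}(b) gives $Z_T(y')\le e^{-h(T)+o(N)}q_T(y')$ with overwhelming probability.

In the other direction, take $T'\subset U$, $\ell_g=\lceil na_g\rceil$ and $\ell_0=\lceil n(\rho_{T'}-1)\rceil$. The pair $(T',\ell)$ is allowed in Step 2. Its covariance exceeds $\Sigma_{T'}\succeq I$ by a positive semidefinite matrix of trace at most $1+s\|X'_U\|^2/n$. This trace is $O(s)$ with overwhelming probability, and then $q_{T',\ell}\ge e^{-O(s)}q_{T'}$.

With probability tending to one, these bounds and Lemma \ref{lik}(a) hold for all such $D_1$ and all subsets of $U$ at once. We may therefore apply them to the random sets $D_1=\tilde J\cap J$ and $T=\hat E\cap U$. The maximum in Step 2 is at most $Z_T(y')$, and at least $e^{-h(T')-O(s)}q_{T'}(y')$ for every $T'$. So, for a deterministic $\delta=o(N)$,
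\begin{equation}\label{nearmin}
2h(T)+L(T)\le2h(T')+L(T')+\delta\qquad\text{for all }T'\subset U .
\end{equation}

\noindent\textbf{The missed groups are nearly admissible.}
Put
$$D=D_1\cup T,\qquad W=J\setminus D,\qquad\nu'=n'-m(D),\qquad t=t(D)=\nu'/\rho_T,$$
and let $\Gamma(x)=\sum_W(\phi_g(a_gx)-2h_g)_+$. Apply \eqref{nearmin} to $T'=T\cup E$ with $E\subset W$. Using \eqref{increment} and maximizing over $E$, we get
$$\Gamma(x)\le L(T,x)-L(T,x_T)+\delta\qquad\text{for all }x>0,$$
where $x_T$ minimizes $L(T,\cdot)$. Differentiation shows that $\partial_xL(T,x)\le\rho_T-\nu'/x$, and so $x_T\ge t$. For $x\ge x_T$ it follows that
$$\Gamma(x)\le\int_t^x\Big(\rho_T-\frac{\nu'}v\Big)dv+\delta=\nu'\psi(x/t)+\delta .$$
For $x\le x_T$ we have $\Gamma(x)\le\Gamma(x_T)\le\delta$. As $\nu'\le n-m(D)$, the numbers $\alpha_g=a_gt$ satisfy \eqref{admissible} up to the additive term $\delta$. Their sum is $(\rho_T-1)t=\nu'-t$. Lemma \ref{dim}(iii) now yields
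$$n'-t=m(D)+\sum_{g\in W}\alpha_g\le M(J)+o(N).$$

\noindent\textbf{Conclusion.}
The fit $\hat\beta^D$ is a candidate with weight $o(N)$. By \eqref{lsloss}, with probability tending to one,
$$1+\|\hat\beta^D-\beta^*\|^2\le\frac{n'}{n'-M(J)}+o(N/n).$$
Lemma \ref{select} then gives, with probability tending to one,
$$\|\hat\beta_\eta-\beta^*\|^2\le\frac{M(J)}{n-M(J)}+(C\eta+o(1))\frac Nn .$$
To pass to the expectation, note that $\hat\beta^{D_1}$ is always a candidate with weight $o(N)$. By Lemmas \ref{select} and \ref{ls}, there is a constant $C_\eta$ such that $r_{\hat\imath}>C_\eta(N+x)/n$ has probability at most $4e^{-x}$. Hence $\E\|\hat\beta_\eta-\beta^*\|^4\le C'_\eta N^2/n^2$ for large $n$. By the Cauchy--Schwarz inequality, an event of vanishing probability contributes $o(N/n)$ to the risk. \hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app-cor}

(a) The upper bound on $M(J)$ is Lemma \ref{dim}(i). For the lower bound, take $W=\{g\in J:\mu_g>n_g\}$. Since $N=o(n)$, Lemma \ref{dim}(ii) eventually applies for every fixed $\tau<1$. Finally, $n-M\sim n$.

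\smallskip
(b) For $j\le s\le G/e$ we have $j\log(G/j)\le H:=s\log(G/s)$. Here $m=o(N)$ and $N\sim H$. Lemma \ref{dim}(i) gives $n/(n-M)\ge e^{2H/n}$. Conversely, let $(D,\alpha)$ attain $M$, and take $u=n/(n-M)=O(1)$. Then $\sum\alpha_g=M-o(N)$. By concavity,
$$\sum b\log(1+u\alpha_g/b)\le m\log(1+CN/m)=o(N).$$
So \eqref{admissible} gives $uM-2H\le n\psi(u)+o(N)$. As $uM=n(u-1)$, this reads $n\log u\le2H+o(N)$. Hence $M/(n-M)=u-1\sim e^{2H/n}-1$.

\smallskip
(c) Let $\phi$ be the common function $\phi_g$, and let $\phi(\mu)=2\log(G/s)$. The inverse of $\phi$ is concave and vanishes at zero. Together with $j\log(G/j)\le H$, this shows that $\sum_J\mu_g\le s\mu$ for all $J\in\mathcal F$. Hence $m\le M\le s\max(b,\mu)$. Since $\phi(b)=b(1-\log2)$, the condition $b\ge b_c$ is equivalent to $\mu\le b$, and it gives $M=m$.

Suppose instead that $b\le(1-\varepsilon)b_c$ for a fixed $\varepsilon>0$. As $\phi$ is 1-Lipschitz, $\mu\ge(1+0.3\varepsilon)b$. Take $\tau=(1+0.2\varepsilon)/(1+0.3\varepsilon)$. Because $s\mu=O(n)$, Lemma \ref{dim}(ii) applies to a set $J$ of $s$ groups and a subset $W$ of $\lfloor\kappa s\rfloor$ groups, for a small fixed $\kappa>0$. Thus $M\ge m+0.2\varepsilon b\lfloor\kappa s\rfloor$, and $\liminf M/m>1$. \hfill$\square$

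\section{Proof of Theorem \ref{forward}}\label{app-forward}

For $g\in J$ we have $2h_g\le2\log G\le\phi_g(n_g)$. So $\mu_g\le n_g$, and $M(J)=m(J)$ by Lemma \ref{dim}(i).

Let $J=J^*$. Following \cite{tropp}, first run the algorithm with its choices restricted to $J$. This run produces at most $|J|+1$ residuals, all independent of the columns outside $J$. For each of them and each $g\notin J$, the ratio $\|X_g^Tr\|^2/\|r\|^2$ is a $\chi^2_{n_g}$ variable. It exceeds $2n_g$ with probability at most $e^{-n_g(1-\log2)/2}\le G^{-2.1}$. There are at most $G^2$ such pairs. So the actual run coincides with the restricted run with probability tending to one.

Use the notation of Lemma \ref{ls}, whose proof also applies with $n'=n$. Fix a proper subset $D$ of $J$, with residual $r$. Put $W=J\setminus D$, $\rho=\rho(D)$, $\nu=n-m(D)$ and $t=\nu/\rho$. Then $\|r\|^2/\rho\sim\chi^2_\nu$. Given $X_D$ and $r$,
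$$\frac{X_W^Tr}{\|r\|}\sim\mathcal N\Big(\frac{\|r\|}\rho\beta_W^*,\ I-\frac{\beta_W^*\beta_W^{*T}}\rho\Big).$$
Since $(\rho-1)\nu/\rho=\nu-t$, Gaussian concentration gives, with overwhelming probability,
$$\frac{\|X_W^Tr\|}{\|r\|}\ge\sqrt{(1-o(1))(\nu-t)+m(W)-1}-O(\sqrt{\bar s}).$$
With probability tending to one, this holds for all such $D$. At the final set, the left side is at most $\sqrt{2m(W)}$. Thus $\nu-t\le m(W)+o(N)$, that is, $n-t\le m^*+o(N)$. The same inequality is trivial if the final set is $J$. The result follows from \eqref{lsloss}. \hfill$\square$

\section{Proof of Proposition \ref{grouplasso}}\label{app-gl}

Groups whose size does not occur in $J$ contribute nothing as $w_g\to\infty$, so we discard them. For $w\ge\sqrt b$, the form of the density of $\chi_b$ gives $\P(\chi_b\ge w+x)\le e^{-x^2/2}\P(\chi_b\ge w)$. With $w_g^2=n_g+\mu_g$, the Chernoff bound then gives $\E(\chi_{n_g}-w_g)_+^2\le2e^{-h_g}$. So, for all $J'\simeq J$,
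$$\delta(w,J')\le\sum_{g\in J}(2n_g+\mu_g)+2|J| .$$
The last term is negligible because $\mu_g\ge2h_g\to\infty$.

For the lower bound, let $w$ be arbitrary. The average of $\delta(w,J')$ over $J'\simeq J$ is
$$\sum_g\Big\{e^{-h_g}(n_g+w_g^2)+(1-e^{-h_g})\,\E(\chi_{n_g}-w_g)_+^2\Big\}.$$
Fix $\varepsilon\in(0,1/3)$. It is enough to show that each term is eventually at least $(1-3\varepsilon)e^{-h_g}(2n_g+\mu_g)$. Put $v=n_g+\mu_g$. The claim is clear if $w_g^2\ge(1-3\varepsilon)v$. Otherwise
$$\E(\chi_{n_g}-w_g)_+^2\ge c\,\varepsilon^2v\ \P\big(\chi^2_{n_g}\ge(1-2\varepsilon)v\big).$$
If $(1-2\varepsilon)v\le n_g$, this probability is bounded below by a constant. If not, we use that the density of $\chi^2_{n_g}$ at $n_g+x$ is at least $c(n_g+x)^{-1}e^{-\phi_g(x)/2}$. For $n_g+x\in[(1-2\varepsilon)v,(1-\varepsilon)v]$ we have $0\le x\le(1-\varepsilon)\mu_g$, so $\phi_g(x)\le2(1-\varepsilon)h_g$. In both cases $\E(\chi_{n_g}-w_g)_+^2\ge c\,\varepsilon^3v\,e^{-(1-\varepsilon)h_g}$. This eventually exceeds $4ve^{-h_g}$, which proves the claim. \hfill$\square$

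\end{document}
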